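# Weak and Almost Exact Community Recovery in the Geometric Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the geometric block model, $n$ vertices from two equal communities receive hidden uniform positions on a $t$-dimensional sphere. Two vertices are adjacent if their distance is at most $r_s$ (same community) or at most $r_d<r_s$ (different communities). Let $\Delta$ be $n$ times the probability that a distance falls between the two radii. We study how large $\Delta$ must be for most labels to be recoverable from the graph and the radii.

For fixed $t\ge2$ and $r_s\le1$, we give a polynomial-time algorithm whose expected fraction of errors is at most $\varepsilon$ once $\Delta$ exceeds a constant $C(t,\varepsilon)$. The constant does not depend on the average degree, which may be bounded or linear in $n$. It follows that almost exact recovery is possible if and only if $\Delta\to\infty$, and that the threshold for weak recovery is of constant order.

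On the circle of length one, with $r_s/2\le r_d<r_s\le2/5$, the answer also depends on the arithmetic of the radii. Let $W=n\min_{q\ge1,\,p}\max(|qr_s-p|,|qr_d-p|)$, the minimum being over integers. A large constant $\Delta$ suffices if $W\ge(1+\varepsilon)\log n$, and no estimator beats guessing if $W\le(1-\varepsilon)\log n$.

## 1 Introduction

A basic question about any model of communities is how much more strongly a vertex must be attached to its own community than to the other before the partition can be found. For the stochastic block model (SBM) the answer is a square-root law. If the average degree is $D$ and the edge density is bounded away from one, the difference between the expected inside and outside degrees must be at least of order $\sqrt D$. Almost all labels can be recovered exactly when the ratio of the two diverges (Mossel et al., 2015).

The edges of the SBM are independent given the labels, so the model misses the transitivity of real networks. Galhotra et al. (2018, 2023) proposed the *geometric block model* (GBM) as a remedy. Each vertex has an unobserved position, and edges join nearby vertices, with a larger radius inside communities than across them. Only pairs whose distance lies between the two radii say anything about the labels. These pairs form a *random annulus graph*, whose average degree is essentially $\Delta$. The difference between the expected inside and outside degrees is $\Delta/2+O(1)$. The difficulty is that we are not told which pairs are the informative ones.

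Galhotra et al. (2023) treat exact recovery at logarithmic degree. They show that triangle counting succeeds when $\Delta$ is a large enough multiple of $\log n$, and they derive lower bounds from the disconnection of the annulus graph. Chien et al. (2020) and Yu and Su (2026) give further sufficient conditions on the circle. For radii $a\log n/n$ and $b\log n/n$, the latter reach $a-b=O(\sqrt b)$ as $b\to\infty$. Avrachenkov et al. (2021) give a spectral algorithm for almost all fixed radii on a torus. All these guarantees need $\Delta$ to be at least of order $\sqrt{D\log n}$.

More is known when the positions are observed. Abbe et al. (2021) tie weak recovery to percolation of the annulus graph, and Gaudio et al. (2024) and Gaudio and Jin (2026) find sharp thresholds for exact recovery in related models.

We show that the GBM with hidden positions has no square-root law. In fixed dimension at least two, with $r_s\le1$, a constant number of informative pairs per vertex is enough, even when each vertex has a linear number of uninformative edges. Up to a constant factor, this is also what is needed by an observer who sees every position.

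The circle has one further obstruction. Galhotra et al. (2023) found that the annulus graph on the circle needs $a>1$ to be connected, in addition to having no isolated vertices. We show that this condition is the first member of a family indexed by the rational numbers. For $r_s/2\le r_d<r_s\le 2/5$ and large $\Delta$, this family gives a sharp threshold for recovery.

## 2 Description of Our Results

### 2.1 Geometric Block Model

**Definition.** Let $n$ be even and let $\sigma\in\{\pm1\}^n$ be a uniformly random balanced labeling. Independently, give the vertices independent uniform positions $X_u$.

- For $t\ge2$ the positions lie on the unit sphere $S^t\subset\mathbb R^{t+1}$, with Euclidean distance $d$.
- For $t=1$ they lie on $\mathbb R/\mathbb Z$, with arc distance $d$.

Given $0\le r_d<r_s$, the graph $G\sim{\rm GBM}_t(r_s,r_d)$ joins $u$ and $v$ if $d(X_u,X_v)\le r_d$, or if $d(X_u,X_v)\le r_s$ and $\sigma_u=\sigma_v$. The *annulus graph* joins $u$ and $v$ if $r_d<d(X_u,X_v)\le r_s$. Put
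$$\Delta=n\Pr\big(r_d<d(X_1,X_2)\le r_s\big).$$

An algorithm receives $G$, $t$ and the radii. Its error ${\rm err}(\hat\sigma)$ is the fraction of wrong labels, minimized over a global sign. As $n\to\infty$, it achieves *almost exact recovery* if $\mathbb E\,{\rm err}\to0$, and *weak recovery* if $\limsup\mathbb E\,{\rm err}<1/2$. The radii may depend on $n$. We write $\Gamma(u)$ for the neighborhood of $u$ in $G$. Logarithms are natural.

### 2.2 Recovery Thresholds

**Theorem 1 (Recovery in dimension at least two).** Fix $t\ge2$. There is a randomized polynomial-time algorithm with the following property. For every $\varepsilon>0$ there is $C(t,\varepsilon)$ such that $\mathbb E\,{\rm err}\le\varepsilon$ whenever $0\le r_d<r_s\le1$ and $\Delta\ge C(t,\varepsilon)$.

On the circle, $\Delta=2n(r_s-r_d)$. Define
$$W=n\min_{p,q\in\mathbb Z,\ q\ge1}\ \max\big(|qr_s-p|,\ |qr_d-p|\big).$$

**Theorem 2 (Recovery on the circle).** Let $t=1$ and $r_s/2\le r_d<r_s\le2/5$. There is a polynomial-time algorithm with the following property. For every $\varepsilon\in(0,1)$ there is $C(\varepsilon)$ such that $\mathbb E\,{\rm err}\le\varepsilon+o(1)$ whenever $\Delta\ge C(\varepsilon)$ and $W\ge(1+\varepsilon)\log n$.

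**Theorem 3 (Impossibility).** Fix $t\ge1$ and $\varepsilon\in(0,1)$. The following hold for every estimator, even one that is given the positions.

1. If $\Delta\le1-\varepsilon$, then $\mathbb E\,{\rm err}\to1/2$.
2. If $t=1$ and $W\le(1-\varepsilon)\log n$, then $\mathbb E\,{\rm err}\to1/2$.
3. If $\Delta=O(1)$, then $\mathbb E\,{\rm err}\ge e^{-\Delta}/4-o(1)$.

**Corollary 4.** In each positive statement below, recovery takes polynomial time.

1. For fixed $t\ge2$ and $r_s\le1$, almost exact recovery is possible if and only if $\Delta\to\infty$.
2. Let $t=1$, $r_s=a\log n/n$ and $r_d=b\log n/n$, with constants $a/2\le b<a$. Almost exact recovery is possible if $a>1$, and weak recovery is impossible if $a<1$.
3. Let $t=1$, fix $r_d\in(0,2/5)$, and let $r_s\downarrow r_d$.
   - If $r_d$ is irrational and not a Liouville number, almost exact recovery is possible if and only if $\Delta\to\infty$.
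   - If $r_d=p/q$ in lowest terms, almost exact recovery is possible for $\Delta\ge(1+\varepsilon)\frac2q\log n$, and weak recovery is impossible for $\Delta\le(1-\varepsilon)\frac2q\log n$.

*Proof.* Part 1 is immediate. For the others we evaluate $W$, noting that the term with denominator $q$ is at least $q\Delta/4$. In part 2, the terms with $p\neq0$ are $\Omega(n)$, so $W=a\log n$. For a non-Liouville irrational $r_d$, the terms with $q\le\log n$ are at least $n/(\log n)^{O(1)}$, and the others are at least $(\Delta/4)\log n$. For $r_d=p/q$, the multiples of $(p,q)$ have minimum $q\Delta/2$, and every other term is at least $n/q$. ∎

**Remark.** Take $r_s,r_d=\frac13\pm\frac{\Delta}{4n}$ with $\Delta=1.2\log n$. With high probability the annulus graph has no isolated vertex. Nevertheless $W\le0.9\log n$, so even weak recovery is impossible.

We do not determine the best constant for weak recovery. The constant in Theorem 1 comes from a compactness argument and is not explicit.

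### 2.3 Clustering Algorithms

On the circle, a suitably placed induced four-cycle certifies the relative labels of its vertices. To see how far these certificates propagate, we wind the circle around a two-dimensional torus in which informative pairs are close together. The quantity $W$ measures the shortest noncontractible loop of this torus.

In higher dimensions we first estimate positions from common-neighbor counts and trilateration, in the spirit of Galhotra et al. (2023) and Dani et al. (2021). When $\Delta$ is constant and $D$ is large, the relative error $D^{-1/2}$ of this estimate is far larger than the relative width $\Delta/D$ of the annulus. Its *square*, however, is smaller than that width, so the adjacency constraints can be linearized. The main step is to show that every solution of the resulting linear program places most vertices to within a small fraction of the width. This rests on two facts:

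- a thin annulus graph of large constant degree already has a mixing property;
- a measurable vector field that preserves one distance to first order is an infinitesimal isometry.

The second fact is a local, infinitesimal relative of the theorem of Beckman and Quarles (1953). Rigidity was used for localization from measured distances by Javanmard and Montanari (2013).

This gives a labeling of each neighborhood up to sign. Matching the signs is a synchronization problem like the one that Abbe et al. (2018) solve on a known grid. Our geometry is hidden, so we instead delete inconsistent cycles in order of scale. The analysis follows the hierarchical treatment of sparse errors in Gács (1986) and Bravyi and Haah (2013).

We use three standard results.

- **(F1)** For $m$ independent samples and a class of sets of bounded VC dimension, the expected largest deviation of a count from its mean is $O(\sqrt m)$ (Vershynin, 2018, Theorem 8.3.23).
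- **(F2)** Suppose each edge of a graph prescribes that the labels of its ends be equal or that they be opposite. If some labeling violates at most a fraction $\gamma$ of the edges, then one violating a fraction $O(\sqrt\gamma)$ can be found in deterministic polynomial time. This is the Max-Cut guarantee of Goemans and Williamson (1995), derandomized by Mahajan and Ramesh (1999), applied after subdividing the equality edges.
- **(F3)** In $S^t$ with $t\ge2$, every component of the complement of a closed connected set has connected boundary. If a finite disjoint union of closed sets separates two points, then one of the sets does. These are the Phragmén–Brouwer properties (Wilder, 1949, Chapter II).

Section 3 proves Theorem 3, and Section 4 proves Theorem 2. Section 5 derives Theorem 1 from two lemmas, which are proved in Appendices A and B.

## 3 Components of Random Annulus Graphs: Proof of Theorem 3

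Given the positions, $G$ reveals exactly the products $\sigma_u\sigma_v$ along the edges of the annulus graph. The lower bounds of Galhotra et al. (2023) and Abbe et al. (2021) start from the same observation.

**Lemma 5.** Fix $c>0$. If with high probability every component of the annulus graph has at most $n^{1-c}$ vertices, then every estimator has $\mathbb E\,{\rm err}\to1/2$.

*Proof.* Fix such positions, and first let the labels be independent fair signs. Given $G$, the components carry independent fair signs. Hoeffding's inequality gives
$$\Pr\big(|\langle\hat\sigma,\sigma\rangle|\ge\gamma n\big)\le2e^{-\gamma^2n^c/2}.$$
Conditioning on balance multiplies this bound by at most $n+1$. ∎

*Proof of Theorem 3.* For part 1, the expected number of annulus paths of length $k$ from a given vertex is at most $\Delta^k$. So the expected sum of squared component sizes is at most $n/\varepsilon$, and Lemma 5 applies with $c=1/3$.

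For part 2, let $(p,q)$ attain $W$. The points $qX_u\bmod1$ are independent and uniform. Since $|qx-p|\le W/n$ for all $x\in[r_d,r_s]$, the ends of an annulus edge have images at distance at most $W/n$.

Cut the image circle into $\lceil n^{\varepsilon/3}\rceil$ equal arcs, and pack each with disjoint subarcs of length $(1-\varepsilon)\log n/n$. The number of empty subarcs in an arc has mean $n^{2\varepsilon/3-o(1)}$. Its variance is at most its mean, because the events are pairwise negatively correlated. By Chebyshev's inequality, with high probability every arc contains an empty subarc. Each component then maps into two consecutive arcs, which with high probability hold $O(n^{1-\varepsilon/3})$ points. Lemma 5 applies again.

For part 3, pair up the isolated vertices of the annulus graph, using only the positions. The expected number of pairs with opposite labels is at least $(e^{-\Delta}/4-o(1))n$. Given which pairs these are, all other labels, the positions and $G$, the orientations of these pairs are independent and fair. For either global sign, each pair contributes one error on average. The fluctuations of the total are $O(\sqrt n)$. ∎

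## 4 The Geometric Block Model in One Dimension

Throughout this section the hypotheses of Theorem 2 hold and $w=r_s-r_d$. Taking $(p,q)=(0,1)$ shows that $nr_s\ge W\ge(1+\varepsilon)\log n$.

### 4.1 A recovery algorithm for ${\rm GBM}_1$

A *square* $(u,v;y,z)$ consists of four distinct vertices such that $uv,yz,uy,vz$ are edges and $uz,vy$ are not. It is *aligned* if it lies in an arc of length at most $1/2$ along which, in one of the two directions, $u$ and $v$ both precede $y$ and $z$. It is *narrow* if $d(X_u,X_v)$ and $d(X_y,X_z)$ are at most $w/4$.

**Lemma 6.** In an aligned square, $\sigma_u\ne\sigma_v$. Every other vertex that is adjacent to exactly one of $u,v$ has the label of that one.

*Proof.* Write $d_{uv}=d(X_u,X_v)$. Alignment gives $d_{uy}-d_{vy}=d_{uz}-d_{vz}=\pm d_{uv}$. If $\sigma_u=\sigma_v$, the first difference would be negative and the second positive. So $\sigma_u\ne\sigma_v$.

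The first difference is less than $w$ and the second is greater than $-w$, so $d_{uv}<w$. If a vertex $s$ adjacent to $u$ but not to $v$ had the label of $v$, then $d_{su}\le r_d$ and $d_{sv}>r_s$. This contradicts $d_{uv}<w$. The other case is symmetric. ∎

**Lemma 7.** If $\Delta<\log^2n$, there is a polynomial-time test which, with high probability, accepts all narrow squares and only aligned squares.

*Proof.* Suppose first that $nr_s\ge\log^4n$. Call $u,v$ *close* if $|\Gamma(u)\triangle\Gamma(v)|\le\log^3n$. At distance $x$, this count has mean $2n\min(x,2r_s,1-2r_s)+O(\Delta+1)$. By Chernoff bounds, with high probability all pairs within distance $w$ are close, and all close pairs are at distance $o(r_s)$. Accept a square if $u,v$ are close and $y,z$ are close. Its diagonals then have length between $r_d$ and $(1+o(1))r_s$, so it is aligned.

Now let $nr_s<\log^4n$. We use the forcing relation of Gallai (1967). Consider ordered pairs of distinct nonadjacent vertices at graph distance at most $200$. A *move* takes one such pair to another by replacing one vertex with a neighbor. Each pair has a direction on the circle, since its distance is $o(1)$. A move preserves this direction, because two non-neighbors of $u$ on opposite sides of it are more than $2r_d\ge r_s$ apart.

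Accept a square if moves lead from $(u,z)$ to $(v,y)$. In a suitable local coordinate we then have $X_z>X_u+r_d$ and $X_y>X_v+r_d$. If $X_y\le X_u$, the edge $vz$ would be longer than $2r_d$, which is impossible. Hence $X_u<X_y$, and likewise $X_v<X_z$. So the square is aligned.

It remains to show that narrow squares are accepted. A *gap* is an arc longer than $r_s$ between consecutive vertices of one community. With high probability no gap is longer than $4r_s$. The expected number of pairs of gaps whose left ends are within $104r_s$ is $O(n^2r_se^{-nr_s})=o(1)$. So we may assume that at most one gap comes within $50r_s$ of any point.

Place a narrow square in $[-r_s,r_s]$, with $u,v$ on the left. For one of $I=[5r_s,9r_s]$ and $I=[15r_s,19r_s]$, neither $I$ nor $-I$ meets a gap. Each of these two arcs induces a connected graph, because where a community has no gap every point is within $r_s/2\le r_d$ of one of its vertices.

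Move $u$ left along its community into $-I$, and $z$ right along its community into $I$. The gap obstructs at most one of them. Say that $u$ is unobstructed, and move it first. If $z$ reaches the gap, it can retreat by at most $2r_s$, step to the other community, and continue to $I$. Throughout, it stays more than $r_s$ away from $-I$.

The same applies to $(v,y)$, and the resulting pairs are joined by moves inside $-I$ and $I$. All vertices used are connected within an arc of length $40r_s$. This arc is covered by $80$ cliques, so graph distances stay below $200$. ∎

**Algorithm 1.**

1. If $\Delta\ge\log^2n$, join $u,v$ whenever $|\Gamma(u)\triangle\Gamma(v)|\le\Delta/2$, and return one component and its complement.
2. Otherwise, for each accepted square $(u,v;y,z)$, add the *links* given by Lemma 6: an "opposite" link $uv$, and an "equal" link from each other vertex adjacent to exactly one of $u,v$ to that one. Propagate labels along a spanning forest of the links.

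### 4.2 Analysis of Algorithm 1

In step 1, the count has mean at least $\Delta-O(1)$ for any pair with different labels. It has mean at most $\Delta/8+O(1)$ for a pair with equal labels at distance at most $w/8$. With high probability, consecutive vertices of each community are within $w/8$. Chernoff bounds show that step 1 recovers the partition exactly with high probability.

From now on let $\Delta<\log^2n$, and assume the conclusion of Lemma 7. All links are then correct. We must show that one component of the link graph contains most vertices.

**The torus.** Let $r=(r_s+r_d)/2$. Map $\mathbb R\times\mathbb Z$ onto the circle by
$$(s,k)\mapsto sw+kr \bmod 1 .$$
The kernel $\Lambda$ is a lattice in $\mathbb R^2$ of covolume $1/w\ge n/\log^2n$, and the circle embeds in the torus $\mathbb R^2/\Lambda$. Points $(s,k)$ and $(s',k+1)$ with $|s-s'|<1/2$ have circle distance strictly between $r_d$ and $r_s$.

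Let $\lambda=(s_0,k_0)$ be a shortest nonzero vector of $\Lambda$ in the Euclidean norm. Since $s_0w+k_0r$ is an integer $p$,
$$nw\big(|s_0|+|k_0|/2\big)=n\max\big(|k_0r_s-p|,|k_0r_d-p|\big)\ge W. \tag{1}$$
(For $k_0=0$, use $W\le n$.) Every $\lambda'\in\Lambda\setminus\mathbb Z\lambda$ satisfies $|\lambda'|^2\ge|\lambda||\lambda'|\ge1/w$.

**Holes.** Put $\eta=\varepsilon/20$. Cut the circle into equal half-open arcs of length $bw$, where $\eta/2\le b\le\eta$. A lift of an arc is a horizontal segment of length $b$, which we call a *box*.

A *hole* is a pair (arc, label) such that the arc contains no vertex with that label. We locate it at the midpoint of the arc. A box without holes is *full*. Draw a closed disc of radius $5$ in the torus around each hole, and call the components of the union *clusters*. Set
$$h=|s_0|+(1/2-2\eta)|k_0| .$$

**Lemma 8.** If $C(\varepsilon)$ is large, then with high probability every cluster has fewer than $\min(2h/b,\,2\log n)$ holes.

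*Proof.* Any $j$ specified pairs (arc, label) are all holes with probability at most $e^{-jnwb/2}$. There are at most $2n$ such pairs, and each has $O_\eta(1)$ others within distance $10$. So the number of connected sets of $j$ pairs is at most $2nC_\eta^j$. For large $\Delta=2nw$, a cluster with at least $j$ holes therefore exists with probability at most
$$2n\,e^{-(1-\eta)jnwb/2}.$$
For $j=\lceil2h/b\rceil$ this is at most $2ne^{-(1-5\eta)W}=o(1)$, by (1). For $j=\lceil 2\log n\rceil$ it is also $o(1)$. ∎

Assume this conclusion, and lift everything to the cylinder $\mathbb R^2/\mathbb Z\lambda$. Different lifts of a point are at least $w^{-1/2}\gg\log n$ apart. Hence each lifted cluster contains exactly one copy of each of its holes.

Say that two boxes *face* each other if they lie in consecutive rows and all horizontal distances between them are below $1/2$. If both are full, then a pair with opposite labels from each forms a narrow square. All vertices of the two boxes then lie in one link component.

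Call a point *clear* if it is at distance at least $5$ from every hole. The boxes with midpoints within distance $3$ of a clear point $x$ are joined by sequences of facing full boxes. Their vertices lie in one link component, which we call $K(x)$. Clear points within distance $1$ have the same $K$, so $K$ is constant on connected sets of clear points.

**Lemma 9.** For a lifted cluster $Q$, the function $K$ takes a single value on the boundaries of the unbounded components of the complement of $Q$.

*Proof.* The cylinder is a sphere minus two points. By (F3), $K$ is constant on the boundary of each complementary component. We must compare the components that contain the two ends of the cylinder.

Choose $\alpha=\pm(1/2-2\eta)$ so that $|s_0-\alpha k_0|=h$. The lines $s-\alpha k=\text{const}$ run from one end to the other, and they are indexed by $\mathbb R/h\mathbb Z$. Each box is met by a set of lines of measure $b$. As $Q$ has fewer than $2h/b$ holes, some line meets boxes containing at most one hole of $Q$ in total. Consecutive boxes on this line face each other.

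The line meets $Q$ in finitely many segments, whose endpoints are clear. Extend one such segment by length $3$ at both ends. Every hole in a box along it belongs to $Q$, so there is at most one.

If there is one, its box still contains a vertex $s$ with the other label, and there are two full boxes on each side. On either side, these two boxes give a narrow square $(u,v;y,z)$ with $u,v$ in the box next to $s$. The vertex $s$ is adjacent to exactly one of $u,v$, so it is linked to both sides.

Thus $K$ agrees at the two endpoints of each segment. Between consecutive segments the line stays in a single complementary component, so $K$ agrees across these stretches too. ∎

*Proof of Theorem 2.* Call a point *safe* if, for every $j$, it is more than $10j$ away from each cluster with $j$ holes. Such a cluster $Q$ has diameter at most $10j$. If $x$ lies in a bounded component of the complement of $Q$, then the line through $x$ parallel to the axis of the cylinder meets $Q$ on both sides of $x$. So $x$ is not safe.

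Enlarge each lifted cluster by adding its bounded complementary components. Any two enlarged clusters are nested or disjoint, and none contains a safe point. By Lemma 9, $K$ is constant on the boundary of each. Follow a segment between two safe points, jumping from the first to the last visit to each maximal enlarged cluster. The value of $K$ never changes. Hence all vertices in arcs with safe midpoints lie in one link component.

Condition on the position of one vertex, and count connected sets as in Lemma 8. The midpoint of its arc is unsafe with probability at most
$$\sum_{j\ge1}O_\eta(j^2)\,\big(C_\eta e^{-nwb/3}\big)^j .$$
This is at most $\varepsilon$ when $C(\varepsilon)$ is large. ∎

## 5 High Dimensional GBM: Proof of Theorem 1

Fix $t\ge2$. Constants may depend on $t$. Dilate the sphere by $1/r_s$, obtaining a sphere $M$ of radius $1/\kappa$, where $\kappa=r_s\le1$. From now on put
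$$w=1-r_d^2/r_s^2,\qquad N=\frac{n}{2\,{\rm vol}(M)} .$$
Two vertices are adjacent if $|X_u-X_v|^2\le1$ (equal labels) or $|X_u-X_v|^2\le1-w$ (different labels). Each community has density $N$, and $\Delta=\Theta(Nw)$.

We write ${\rm dist}$ for geodesic distance, normalized so that the ends of a unit chord are at distance $1$. Balls $B(x,s)$ and unqualified distances refer to this metric, while $|\cdot|$ is the Euclidean norm. The diameter of $M$ is at least $3$.

### 5.1 The algorithm

Appendix A describes a polynomial-time procedure `local` which, given a vertex $c$, returns a labeling $\tau_c:\Gamma(c)\to\{\pm1\}$. Let $L_0$ be a large constant, and put
$$R_k=L_k^{t+1},\qquad L_{k+1}=L_k^{t+2}.$$

**Algorithm 2.** If $r_d<r_s/2$, keep the edges whose ends have three pairwise nonadjacent common neighbors. Return the largest resulting component and its complement. Otherwise:

1. Compute $\tau_c$ for every vertex $c$.
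2. Give each edge $cc'$ the sign of $\sum_{u\in\Gamma(c)\cap\Gamma(c')}\tau_c(u)\tau_{c'}(u)$, taking $+$ in case of a tie. Call a closed walk *odd* if the product of its signs is $-1$.
3. In stage $k=0,1,\dots$, delete all vertices that lie on an odd closed walk of length at most $R_k$ in the current graph. Stop when no odd closed walk remains.
4. Choose signs $\hat\theta_c$ for the remaining vertices such that each remaining edge $cc'$ has sign $\hat\theta_c\hat\theta_{c'}$.
5. For each $u$, pick $c$ uniformly from $\Gamma(u)$ and output $\hat\sigma_u=\hat\theta_c\tau_c(u)$. If this is undefined, output $+1$.

Step 3 uses breadth-first search in the signed double cover, and it ends once $R_k\ge2n$. A related clique test on common neighborhoods appears in Yu and Su (2026).

### 5.2 Analysis of Algorithm 2

Fix a small $\delta>0$. Call a point $z\in M$ *good* if the following hold, and *bad* otherwise.

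- **(a)** Every ball of radius $1/100$ centered in $B(z,2)$ contains at least half the expected number of vertices of each community.
- **(b)** (Required only if $r_d\ge r_s/2$.) For every vertex $c$ in $B(z,1)$, however `local` makes its arbitrary choices, $\tau_c$ differs from $\theta_c\sigma$ in at most $\delta N$ places for some sign $\theta_c$.

Goodness depends only on the labeled points in $B(z,5)$.

**Lemma 10 (Local recovery).** For fixed $\delta$, the probability that $z$ is bad tends to $0$ as $\Delta\to\infty$, uniformly in $z$, $n$ and the radii. The same holds if each community is replaced by a Poisson process of intensity $N$.

Fix a maximal $(1/100)$-separated subset of $M$, called the *net*.

**Lemma 11 (Synchronization).** Let $\delta$ be small and fixed. There is a random set of *safe* points of $M$ with the following properties.

1. For each $z$, the probability that $B(z,2)$ contains an unsafe point tends to $0$, uniformly, as $\Delta\to\infty$.
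2. Any two safe points are joined by a curve at distance at least $3$ from every bad net point.
3. If $r_d\ge r_s/2$, then all vertices at safe positions survive step 3, and $\hat\theta_c\theta_c$ is the same for all of them.

*Proof of Theorem 1.* Call a vertex *exposed* if some unsafe point is within distance $1$ of it. There are $O(n/N)$ Voronoi cells of the net, and the number of vertices in each has second moment $O(N^2)$. By Cauchy–Schwarz and Lemma 11(1), the expected fraction of exposed vertices tends to $0$ as $\Delta\to\infty$.

Suppose $r_d\ge r_s/2$. A vertex that is not exposed has $\Omega(N)$ neighbors by (a), and they are all at safe positions. Each $c$ at a safe position mislabels at most $\delta N$ vertices. By Lemma 11(3), step 5 makes $O(\delta n)$ errors in expectation on the vertices that are not exposed. Choose $\delta$ small and then $\Delta$ large.

Suppose $r_d<r_s/2$. If $\sigma_u\neq\sigma_v$, the common neighbors with the label of $u$ lie within $r_d$ of $v$ on the original sphere, so they form a clique. So do those with the label of $v$. Hence no edge between the communities is kept.

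Near a good point, every edge of length at most $1/20$ inside a community is kept. Indeed, (a) supplies common neighbors near three points at distance $0.9$ from one end, in directions $120^\circ$ apart, and these are pairwise nonadjacent. By Lemma 11(2) and (a), the vertices of each community at safe positions lie in one kept component. The number of errors is therefore at most the number of exposed vertices. ∎

## Appendix A. Local Recovery: Proof of Lemma 10

The proof is the same for the Poisson model. It suffices to consider a sequence of parameters with $\Delta\to\infty$, and we may pass to subsequences. Apply (F1) conditionally on the number of points in $B(z,5)$. With probability tending to one, the following holds.

> **(U)** In every intersection of two balls that is contained in $B(z,5)$, the number of vertices of each community is within $(Nw)^{1/4}N^{1/2}$ of its mean.

This implies (a). It remains to prove (b), so assume $r_d\ge r_s/2$.

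### A.1 The procedure `local`

If a step cannot be carried out, the procedure returns an arbitrary labeling.

**Wide annulus: $w\ge N^{-1/(5t)}$.** Join $u,v\in\Gamma(c)$ if $|\Gamma(u)\triangle\Gamma(v)|\le\Delta/2$, and label the two components oppositely.

Under (U), the count is at least $(1-o(1))\Delta$ for different labels. It is at most $\Delta/4$ for equal labels within distance $c_0w$, where $c_0$ is a small constant. Also, every ball in $B(z,5)$ of radius $c_0w/10$ contains vertices of both communities. The neighbors of $c$ in either community are the vertices of that community in a ball, so they form one component. This proves (b) in this case.

**Thin annulus: $w<N^{-1/(5t)}$.** Now $w\to0$. Put $\beta=w+(Nw)^{1/4}N^{-1/2}$. Since $Nw\to\infty$,
$$\beta^2=o(w). \tag{2}$$
With any chosen point as the origin, $M$ can be written as
$$M_\kappa=\{x\in\mathbb R^{t+1}:\kappa|x|^2=2x_{t+1}\}.$$
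We call the first $t$ coordinates horizontal.

*Step 1: rough positions.* Under (U), the number of common neighbors of two vertices near $c$, divided by $2N$, is within $O(\beta)$ of the volume of the intersection of their unit balls. This volume is nonincreasing in the distance. Its derivative is bounded away from zero on $[0,1.9]$, uniformly in $\kappa$. Inverting it estimates $\min({\rm dist},1.8)$ with error $O(\beta)$. Let $U\supseteq\Gamma(c)$ be the set of vertices at estimated distance at most $3/2$ from $c$.

Take $X_c$ as the origin. The distance from $c$ determines the last coordinate of a point, and the distances among $c,u,v$ determine the horizontal inner product of $X_u$ and $X_v$. Among the vertices at estimated distance at most $1/10$ from $c$, choose $t$ anchors that maximize the least eigenvalue of their estimated horizontal Gram matrix. By (U), this eigenvalue is $\Omega(1)$.

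Factor the matrix, solve for the horizontal coordinates of each $u\in U$ from its inner products with the anchors, and project onto $M$. Up to a common isometry, this gives points $\hat x_u\in M$ with $|\hat x_u-X_u|\le C_1\beta$ for all $u\in U$.

*Step 2: a linear program.* Find vectors $h_u$, tangent to $M$ at $\hat x_u$ and with $\|h_u\|_\infty\le C_1\beta$, such that for all distinct $u,v\in U$,
$$|\hat x_u-\hat x_v|^2+2\langle\hat x_u-\hat x_v,h_u-h_v\rangle\ 
\begin{cases}\le1+C_2\beta^2&\text{if $uv$ is an edge},\\ \ge1-w-C_2\beta^2&\text{otherwise.}\end{cases}$$
For large $C_2$, the tangential parts of $X_u-\hat x_u$ are feasible, because the normal parts are $O(\beta^2)$.

Take any solution, and let $Y_u$ be the point of $M$ nearest to $\hat x_u+h_u$. For the analysis, let $\zeta_u$ be the part of $Y_u-X_u$ tangent at $X_u$, and put
$$E_{uv}=2\langle X_u-X_v,\zeta_u-\zeta_v\rangle .$$
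By (2), uniformly over pairs,
$$|Y_u-Y_v|^2=|X_u-X_v|^2+E_{uv}+o(w)\ 
\begin{cases}\le1+o(w)&\text{for edges},\\ \ge1-w-o(w)&\text{for non-edges.}\end{cases} \tag{3}$$

*Step 3: labels.* Let $H$ join $u,v\in U$ if $1-3w/4\le|Y_u-Y_v|^2\le1-w/4$. Such a pair prescribes equal labels if it is an edge of $G$, and opposite labels otherwise. Let $H'$ be a maximal subgraph of $H$ with all degrees at most $\lceil4\Delta\rceil$. Apply (F2) to $H'$ to get a labeling $\tau$, and return its restriction to $\Gamma(c)$.

Since $w=\Omega(1/n)$, inverse polynomial precision suffices throughout.

### A.2 Thin annuli mix

Take $z$ as the origin, and pass to a subsequence along which $\kappa\to\kappa_*\in[0,1]$. The limit space $M_*=M_{\kappa_*}$ is a sphere or a hyperplane. Identify bounded parts of $M_\kappa$ with parts of $M_*$, by dilation if $\kappa_*>0$ and by vertical projection otherwise. This changes positions, distances and volumes by $o(1)$.

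Let $Tf(y)$ be the average of $f$ over $\{x\in M_*:|x-y|=1\}$, where functions are extended by zero. A sequence of sets $S$ of vertices in $B(z,3)$ *has density* $f$ if $N^{-1}$ times the counting measure of its positions converges weakly to $f\,d{\rm vol}$. Under (U) each community has density $1$, so every sequence of sets has a subsequence with a density.

A *window* is an interval $I=(1+aw,\,1+bw]$ with fixed rationals $a<b$. The shell $\{y:|x-y|^2\in I\}$ has volume $v_I=\Theta(w)$. Let $P_I(S,S')$ count the pairs $(u,v)\in S\times S'$ with $|X_u-X_v|^2\in I$.

**Lemma 12.** Put the models on one probability space. Along a suitable subsequence, the following holds almost surely. For every window $I$, and all sets $S,S'$ that have densities $f,g$ along some further subsequence,
$$\liminf\frac{P_I(S,S')}{N^2v_I}\ge\int g\,Tf .$$
The sets may depend on the positions in any way.

*Proof.* We use countably many statements that hold in probability. By Borel–Cantelli and diagonalization, they all hold almost surely along one subsequence. Put
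$$F_S(y)=\frac{1}{Nv_I}\#\{u\in S:|X_u-y|^2\in I\}.$$

*First, $F_S\to Tf$ in $L^2$.* Convergence against continuous test functions is immediate, so it suffices to prove that the norms converge. We have
$$\|F_S\|_2^2=N^{-2}\sum_{u,u'\in S}k_I(X_u,X_{u'}),$$
where $k_I(x,x')$ is the volume of the intersection of the two shells, divided by $v_I^2$. The diagonal terms contribute $O(1/(Nw))=o(1)$.

The function $k_I(x,\cdot)$ is the density of the endpoint of two successive uniform shell steps from $x$. If the steps have Euclidean lengths $a_1,a_2$ and meet at angle $\phi$, the squared Euclidean distance from $x$ is
$$a_1^2+a_2^2-\tfrac12\kappa^2a_1^2a_2^2-2a_1a_2\sqrt{(1-\kappa^2a_1^2/4)(1-\kappa^2a_2^2/4)}\,\cos\phi .$$
Because $t\ge2$, the variable $\cos\phi$ has a density. The coefficients converge, and the slope has a nonzero limit. So two unit steps in $M_*$ have a density $k(x,\cdot)$, which is positive at distances in $(0,2)$, and $k_I\to k$ in $L^1$ on bounded sets of pairs.

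For a continuous kernel $k'$, consider $N^{-2}\sum_{u\ne u'}|k_I-k'|(X_u,X_{u'})$, summed over *all* vertices in $B(z,3)$. This converges in probability to $4\iint|k-k'|$. To see this, approximate $k$ in $L^1$ by a continuous kernel and apply Markov's inequality to the remainder.

This sum bounds the error of replacing $k_I$ by $k'$, simultaneously for every $S$. Letting $k'$ run through a sequence that tends to $k$ gives
$$\|F_S\|_2^2\to\iint k(x,x')f(x)f(x')=\|Tf\|_2^2 .$$

*Second, we evaluate $F_S$ at the vertices.* Independently of the positions, split each community into $\ell$ groups of density $1/\ell$. Fix two different groups $A,A'$, a continuous function $h$ with values in $[0,1]$, and a rational $\gamma>0$. Condition on the positions in $A$.

Let $S\subseteq A$ be such that $\{y\in B(z,3):F_S(y)<h(y)-\gamma\}$ has volume at most $\alpha$. The probability that this set contains at least $\gamma N$ points of $A'$ is at most $(e\alpha/\gamma)^{\gamma N}$. Under (U) there are $2^{O(N)}$ choices of $S$. So for small $\alpha=\alpha(\gamma)$, with probability tending to one, this happens for no such $S$. We impose this for all $\ell,A,A',I,\gamma$ and a countable dense family of functions $h$.

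Now let $S\subseteq A$ and $S'\subseteq A'$ have densities $f$ and $g$. If $h$ is close enough to $Tf$ in $L^2$, the volume condition eventually holds. Then
$$\frac{P_I(S,S')}{N^2v_I}=\frac1N\sum_{v\in S'}F_S(X_v)\ge\frac1N\sum_{v\in S'}h(X_v)-O(\gamma).$$
Letting $h\to Tf$ and $\gamma\to0$ proves the claim for such sets. For general sets, split them by groups and discard the pairs within a group. This loses $O(1/\ell)$ from the integral, and $\ell$ is arbitrary. ∎

### A.3 Unit distances in a ball

Let $\Omega\subset M_*$ be an open ball of radius $3/2$, and let $\Omega_0$ be the concentric ball of radius $1/2$. The unit sphere about a point of $\Omega_0$ lies in $\Omega$. The unit sphere about almost every other point of $\Omega$ meets $\Omega_0$ in a nonempty open set.

Let $\Pi$ be the symmetric measure on *unit pairs* of $\Omega$ given by $\int f(x)g(y)\,d\Pi=\int g\,Tf$.

**Lemma 13.** If $f:\Omega\to[0,1]$ and $\int_\Omega(1-f)\,Tf=0$, then $f=0$ a.e. or $f=1$ a.e.

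*Proof.* By symmetry, $f(x)=f(y)\in\{0,1\}$ for almost every unit pair. Since $k>0$ almost everywhere on $\Omega_0\times\Omega_0$, two steps show that $f$ is constant on $\Omega_0$. One more step extends this to $\Omega$. ∎

A *Killing field* is a tangent field of the form $x\mapsto Ax+b$ with $A$ antisymmetric. Let $e$ be the last basis vector. The Killing fields of $M_\kappa$ are those with
$$b\perp e,\qquad A=A_0+\kappa(eb^\top-be^\top),\qquad A_0e=0 .$$
So every Killing field of $M_*$ is a locally uniform limit of Killing fields of $M_\kappa$.

**Lemma 14.** Let $\xi$ be a measurable tangent field on $\Omega$ such that
$$\langle x-y,\xi(x)-\xi(y)\rangle=0\quad\text{for almost every unit pair.} \tag{4}$$
Then $\xi$ agrees almost everywhere with a Killing field.

*Proof.* *Integrability.* By compactness there are $c>0$ and $K>1$ with the following property. For every $x\in\Omega$ and unit tangent vector $\omega$ at $x$, at least a fraction $c$ of the unit sphere about $x$ consists of points $y\in\Omega$ with $|\langle x-y,\omega\rangle|\ge1/K$.

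Let $D_s=\{|\xi|>s\}$. By (4), $T1_{D_s}\ge c$ almost everywhere on $D_{Ks}$. Hence
$$c^2\,{\rm vol}(D_{Ks})\le\iint_{D_s\times D_s}k=o({\rm vol}(D_s))\qquad(s\to\infty),$$
because the functions $k(x,\cdot)$ are isometric copies of one integrable function. So ${\rm vol}(D_{K^j})$ decays faster than any geometric sequence, and $\xi\in L^1$.

*Smooth fields.* Suppose $\xi$ is smooth, and take as origin a point whose unit sphere lies in its domain. Killing fields satisfy (4), so we may assume $\xi(0)=0$. Near $0$, view $\xi$ as a function of the horizontal coordinates, and let $A=D\xi(0)$. Write $\kappa$ for $\kappa_*$.

For orthonormal horizontal vectors $p,q$, put
$$\alpha=\sqrt{1-\kappa^2/4},\qquad y=\alpha p+\tfrac\kappa2e .$$
Let $x(s)$ run at unit speed along the circle $M_*\cap\{|x-y|=1\}\cap{\rm span}(p,q,e)$, with $x(0)=0$ and $x'(0)=q$. Differentiating the two defining equations gives $x''(0)=ap+\kappa e$, where $a\alpha=1-\kappa^2/2$.

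By (4), $\xi(y)\perp y$. By tangency, $\xi(y)\perp e-\kappa y$. Hence $\xi(y)\perp x''(0)$. Differentiating (4) twice along $x(s)$ now gives
$$2\langle Aq,q\rangle=\langle y,(\xi\circ x)''(0)\rangle .$$
Here $(\xi\circ x)''(0)=aAp+D^2\xi(0)(q,q)$. Differentiating $\langle\xi(x),e-\kappa x\rangle=0$ twice shows that its $e$-component is $2\kappa\langle Aq,q\rangle$. Therefore
$$(1-\kappa^2/2)\big(2\langle Aq,q\rangle-\langle Ap,p\rangle\big)=\alpha\,\langle D^2\xi(0)(q,q),p\rangle .$$
The left side is even in $p$ and the right side is odd, so $2\langle Aq,q\rangle=\langle Ap,p\rangle$. Exchanging $p$ and $q$ shows that both vanish. This is Killing's equation at the origin. Its solutions on a ball of $M_*$ are the Killing fields.

*General fields.* Average the images of $\xi$ under isometries near the identity, using a smooth weight. The averages are smooth, satisfy (4) on slightly smaller balls, and converge to $\xi$ locally in $L^1$. Killing fields form a finite-dimensional space, so $\xi$ is Killing on $\Omega_0$.

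Subtract this Killing field. For almost every $x\in\Omega\setminus\Omega_0$, (4) gives $\xi(x)\perp x-y$ for almost all $y$ in an open piece of the unit sphere about $x$. The tangential parts of these differences span the tangent space, so $\xi(x)=0$. ∎

### A.4 Accuracy of the linear program, and the labels

Chebyshev's and Markov's inequalities show that, in probability, all but $o(N)$ vertices in $B(z,3)$ have annulus degree at most $2\Delta$. Pass to a subsequence along which this statement, (U) and Lemma 12 hold almost surely.

Suppose that the probability that (b) fails stays bounded away from zero. Then there is an outcome with all these properties for which (b) fails infinitely often. Fix this outcome, and a subsequence of failing runs of `local` along which $X_c$ converges. Let $\Omega$ be the ball of radius $3/2$ about the limit. In $U$, each community has density $1_\Omega$. The rest of the argument is deterministic.

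**Lemma 15.** Along a subsequence, there is $U_0\subseteq U$ with $|U\setminus U_0|=o(N)$ such that $E_{uv}=o(w)$ uniformly for $u,v\in U_0$.

*Proof.* Subtracting a Killing field of $M_\kappa$ from $\zeta$ does not change $E_{uv}$. Let $\mu_0$ be the infimum of all $s$ such that some Killing field is within $s$ of $\zeta$ on at least half of $U$. Put $\mu=\max(2\mu_0,w)$. After subtracting a Killing field, at least half of the vectors $\xi_u=\zeta_u/\mu$ have norm at most $1$.

Compactify $\mathbb R^{t+1}$ by a sphere of directions at infinity. For each label $i$, consider $N^{-1}$ times the counting measure of the pairs $(X_u,\xi_u)$ with $u\in U$ and $\sigma_u=i$. Along a subsequence, it converges to a measure $d{\rm vol}(x)\,\nu^i_x(d\xi)$ over $\Omega$. Each $\nu^i_x$ is a probability measure on tangent vectors and tangent directions at $x$. Put
$$m_{ij}=\Pi(dx,dy)\,\nu_x^i(d\xi)\,\nu_y^j(d\xi').$$

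Let $(x,\xi,y,\xi')$ be in the support of $m_{ij}$, and fix neighborhoods of $(x,\xi)$ and $(y,\xi')$. By Lemma 12, for every window $I$ there are, infinitely often, vertices $u,v$ with labels $i,j$ whose states lie in these neighborhoods and which satisfy $|X_u-X_v|^2\in I$. We use four kinds of window together with (3).

| Window | Labels | Status of the pair | Consequence |
|---|---|---|---|
| $(1-2w,\,1-w]$ | any | edge | $E_{uv}\le3\mu$ |
| $(1,\,1+w]$ | any | non-edge | $E_{uv}\ge-3\mu$ |
| $(1-\gamma w,\,1]$ | equal | edge | $E_{uv}\le2\gamma\mu$ |
| $(1-w,\,1-w+\gamma w]$ | different | non-edge | $E_{uv}\ge-2\gamma\mu$ |

Suppose that $\xi$ is finite and $\xi'$ is at infinity in a direction $\omega$ with $\langle x-y,\omega\rangle\ne0$. On small neighborhoods, $E_{uv}/\mu$ is then arbitrarily large with a fixed sign. This contradicts one of the first two rows. For a fixed tangent direction $\omega$ at $y$, the condition $\langle x-y,\omega\rangle=0$ holds only on a null set of unit neighbors $x$.

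So, $m_{ij}$-almost everywhere, $\xi$ and $\xi'$ are both finite or both infinite. Apply Lemma 13 to the mass that $(\nu_x^++\nu_x^-)/2$ gives to finite vectors. Our normalization prevents this mass from vanishing identically, so it equals $1$ almost everywhere.

Let $\gamma\to0$ in the last two rows. Almost everywhere, $\langle x-y,\xi-\xi'\rangle$ is at most $0$ for equal labels and at least $0$ for different labels. For a typical unit pair, draw $\xi_\pm$ from $\nu^\pm_x$ and $\xi'_\pm$ from $\nu_y^\pm$, all independently. Set $a_{ij}=\langle x-y,\xi_i-\xi'_j\rangle$. Then
$$0\ge a_{++}+a_{--}=a_{+-}+a_{-+}\ge0,$$
so all four numbers vanish.

Thus $\langle x-y,\xi\rangle$ is almost surely constant under $\nu_x^++\nu_x^-$, for almost every unit neighbor $y\in\Omega$. It follows that $\nu_x^+$ and $\nu_x^-$ are the same point mass $\xi(x)$, and that this field satisfies (4). By Lemma 14 it is a Killing field.

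Approximate it by Killing fields of $M_\kappa$, and subtract $\mu$ times these from $\zeta$. What remains is $o(\mu)$ outside a set of $o(N)$ vertices. Hence $\mu_0=o(\mu)$, which forces $\mu=w$ eventually. The lemma follows. ∎

*End of the proof of Lemma 10.* By (3) and Lemma 15, every edge of $H$ inside $U_0$ is an annulus pair, so its prescription is correct. Moreover, every pair in $U_0$ with squared Euclidean distance in $I=(1-2w/3,\,1-w/3]$ is an edge of $H$.

Only $o(N\Delta)$ edges of $H'$ meet $U\setminus U_0$. A vertex of $U_0$ with degree $\lceil4\Delta\rceil$ in $H'$ either has annulus degree above $2\Delta$ or has at least $2\Delta$ of these edges. So there are $o(N)$ such vertices. Remove them from $U_0$ to get $U_1$.

By maximality, $H'$ contains every edge of $H$ inside $U_1$. By Lemma 12, $H'$ has $\Theta(N\Delta)$ edges. The true labeling violates $o(N\Delta)$ of them, and by (F2) so does $\tau$.

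Let $S=\{u\in U_1:\tau(u)=\sigma_u\}$ and $S'=U_1\setminus S$. Along a subsequence they have densities $2f$ and $2(1-f)$ on $\Omega$. Every pair counted by $P_I(S,S')$ is violated by $\tau$, so Lemma 12 gives $\int_\Omega(1-f)\,Tf=0$. By Lemma 13, one of $S,S'$ has size $o(N)$. Thus $\tau$ agrees with $\sigma$ or with $-\sigma$ outside $o(N)$ vertices. This contradicts the failure of (b). ∎

## Appendix B. Synchronization: Proof of Lemma 11

### B.1 Bad points are sparse at every scale

There is a number $p$, tending to $0$ as $\Delta\to\infty$, such that for every set $F$ of net points,
$$\Pr(\text{all points of $F$ are bad})\le p^{|F|}. \tag{5}$$

If $\kappa$ exceeds a small constant, the net has bounded size and (5) follows directly from Lemma 10. Otherwise, choose a $40$-separated subset of $F$ of size $\Omega(|F|)$. The balls of radius $5$ about its points are disjoint and cover at most half of $M$.

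On a region of relative volume $a\le1/2$, compare $m$ uniform points with the Poisson process of the same intensity. The likelihood ratio of a configuration with $j$ points is
$$\frac{\Pr({\rm Poi}((1-a)m)=m-j)}{\Pr({\rm Poi}(m)=m)}=O(1).$$
So (5) follows from Lemma 10 and independence in the Poisson model.

Let $J=t+3$. A net point is *$0$-bad* if it is bad. It is *$(k+1)$-bad* if within distance $L_{k+1}$ of it there are $J$ net points that are $k$-bad and pairwise more than $10L_k$ apart.

Unfolding this definition, a $k$-bad point has a witness consisting of $J^k$ distinct bad points within distance $2L_k$. The maximal number $n_k$ of possible witnesses satisfies $n_0=1$ and $n_{k+1}\le(CL_{k+1}^tn_k)^J$. Since $\log L_k=(t+2)^k\log L_0$ and $J>t+2$, we get $n_k\le C_3^{J^k}$ for a constant $C_3$. Thus
$$\Pr(z\text{ is $k$-bad})\le(C_3p)^{J^k}.$$

Call a point of $M$ *safe* if, for every $k$, it is more than $L_{k+1}$ away from all $k$-bad points. Part 1 of the lemma follows, because $\sum_kL_{k+1}^t(C_3p)^{J^k}\to0$ as $p\to0$.

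Let $Z_0$ be the union of the closed balls of radius $3$ about the bad net points. Obtain $Z_{k+1}$ from $Z_k$ by adding the closed balls of radius $2R_k$ about the $k$-bad points. Let $Z=\bigcup_kZ_k$. Since $M$ is bounded, this is a finite union of balls.

**Lemma 16.** If a curve in $Z_k$ starts at $x$ and reaches distance $L_k/2$ from $x$, then $x$ is within distance $3$ of a $k$-bad point. If it reaches distance $20JL_k$, then the net point nearest to $x$ is $(k+1)$-bad.

*Proof.* The second claim follows by applying the first at points of the curve at distances $20iL_k$ from $x$, for $i=1,\dots,J$.

The first claim is clear for $k=0$. Assume it for $k$, and take a curve in $Z_{k+1}$ that reaches distance $L_{k+1}/2$ from $x$. From any point $x'$ on it, follow the curve until it first reaches distance $L_k/2$ from $x'$. This piece either lies in $Z_k$ or meets one of the added balls. In both cases $x'$ is within $3R_k$ of a $k$-bad point.

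Take $x'$ at distances $10iR_k$ from $x$, for $i=1,\dots,J$. For large $L_0$, the resulting $k$-bad points make the net point nearest to $x$ a $(k+1)$-bad point. ∎

Let $Q$ be a component of $Z$. Take the largest $k$ such that $Q$ contains the ball of radius $2R_k$ about a $k$-bad point $z$. Then $Q\subseteq Z_{k+1}$. If the diameter of $Q$ exceeded $L_{k+1}$, Lemma 16 would give a $(k+1)$-bad point within distance $3$ of $Q$, contrary to the choice of $k$.

So $Q$ lies in the closed ball of radius $L_{k+1}$ about $z$. The complement of this ball is connected and contains all safe points. By (F3), any two safe points are joined by a curve in $M\setminus Z$. This proves part 2.

### B.2 Deletions stay near bad points

Let $r_d\ge r_s/2$, so that any two vertices within distance $1/3$ are adjacent. Define $\theta_c$ by (b) when the net point nearest to $c$ is good, and arbitrarily otherwise. Call an edge $cc'$ *right* if its sign is $\theta_c\theta_{c'}$, and *wrong* otherwise. A closed walk is odd exactly when it uses wrong edges an odd number of times.

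If the net points nearest to both ends of an edge are good, then (a) gives the ends $\Omega(N)$ common neighbors. By (b), the edge is then right, provided $\delta$ is small. Draw each edge as a geodesic. Every wrong edge lies in $Z_0$.

**Lemma 17.** Before stage $k$, every odd closed walk in the current graph has a vertex within distance $1$ of a $k$-bad point. Consequently, stage $k$ deletes only vertices within distance $R_k+1$ of $k$-bad points.

*Proof.* The case $k=0$ follows from the preceding paragraph. Assume the lemma up to $k$, and consider the graph before stage $k$.

Call $x$ *clear* if it is not in the interior of $Z_k$, and let $V(x)$ be the set of vertices within distance $1$ of $x$. For clear $x$, no vertex of $V(x)$ has been deleted, and all edges inside $V(x)$ are right. By (a), $V(x)$ is nonempty and connected, and it meets $V(x')$ for all nearby clear points $x'$. Hence:

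> $(\ast)$ For a connected set $\Sigma$ of clear points, $\bigcup_{x\in\Sigma}V(x)$ is connected by right edges of the current graph.

Suppose that an odd closed walk survives stage $k$. For some component $Q$ of $Z_k$, it uses wrong edges lying in $Q$ an odd number of times. Let $v$ be an end of one of these edges.

Consider a maximal run of consecutive edges of the walk that miss $Q$. It lies in one component $O$ of $M\setminus Q$, and the edges just before and just after it meet $\partial O$. The set $\partial O$ is clear, and it is connected by (F3). By $(\ast)$, we can replace the run by a path of right edges whose vertices are within distance $1$ of $\partial O$.

Do this for every run. Any wrong edge that meets $Q$ lies in $Q$, so the new closed walk is odd. It passes through $v$, and all its vertices are within distance $1$ of $Q$.

If ${\rm diam}\,Q\le40JL_k$, then the vertices within distance $1$ of $Q$ are covered by $O(L_k^t)$ cliques. In the signed double cover, a clique lifts to a union of two stars, so a shortest path has at most six vertices above each clique. Hence $v$ lies on an odd closed walk of length $O(L_k^t)$. This is at most $R_k$ for large $L_0$, so $v$ is deleted in stage $k$, a contradiction.

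Therefore ${\rm diam}\,Q>40JL_k$. By Lemma 16, the net point nearest to $v$ is $(k+1)$-bad. ∎

Apply $(\ast)$, for $k$ large, to a curve in $M\setminus Z$ between two safe points. It shows that any two vertices at safe positions survive and are joined by a surviving path of right edges. Along such a path $\hat\theta_c\theta_c$ is constant. This proves part 3 of Lemma 11. ∎
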